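# ContextMix: Nonlinear Data Mixing by Capping the Target but Not the Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based data mixing chooses the weights of $d$ pretraining domains from a swarm of small proxy runs. The recent vertex sampling design assumes that the loss is linear in the mix, and it confines the proxies to the capped simplex that constrains the target. We drop linearity and determine how many runs it takes to find an $\varepsilon$-optimal capped mix when the loss is any smooth function of the mix, convex or not. The answer depends on the number $s$ of domains over which each proxy must spread its data. With equal caps at up-sampling factor $\kappa$ and curvature $L$, a one-shot swarm needs $(d/\kappa)\,\varepsilon^{-2}\kappa^{\Theta(s+L/\varepsilon)}$ runs, and this many suffice. Proxies that obey the target caps therefore need exponentially many runs in $d$, even when chosen adaptively and observed without noise. Sparse proxies that violate the caps need only $O(d)$. We introduce ContextMix, which attains this for every prior in time linear in $d$ by averaging greedy fills of linear attributions. With a second round, its exponential cost becomes an additive term that does not depend on $d$. For the exponential mixing law with any number of latent tasks, sparse swarms attain the nearly optimal rate $d\,\varepsilon^{-2-o(1)}$, while the cost of capped one-shot swarms exceeds every fixed power of $d$ once $\varepsilon$ is small enough.

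## 1 Introduction

The weights given to the domains of a pretraining corpus strongly affect the model trained on it. A standard way to choose them is to train small proxy models on many mixes, regress the loss on the mix, and optimize the fit (Liu et al., 2025; Ye et al., 2025; Chen et al., 2026). Since domains hold finite data, no domain in the chosen mix may exceed $\kappa$ times its natural share. Baniecki et al. (2026) impose these caps on the proxies too. Their method, LinMix, trains on random vertices of the capped simplex and fits a linear model. They prove that, for equal caps, this design is optimal in expectation for estimating the linear coefficients.

That guarantee concerns the coefficients of a law assumed to be linear. A practitioner needs a mix whose loss is close to the best possible, under a law whose form is unknown. Chen et al. (2026) ask how many runs this takes and how to sample them, and they observe linear growth in $d$ up to 24 domains. The generic guarantee for smooth functions on the simplex is much weaker, at $d^{O(1/\varepsilon)}$ evaluations (de Klerk et al., 2008).

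**The two roles of the caps.** A cap on the target makes the problem easier. A random set of $s$ domains falls inside the support of any given capped vertex with probability about $\kappa^{-s}$, however large $d$ is. One sparse swarm thus contains a sample from every candidate mix at once. A cap on the proxies has the opposite effect. It forces $s=d/\kappa$, which makes the same probability exponentially small.

**Contributions.** We introduce ContextMix, which finds a globally near-optimal mix for every smooth law and every prior from $O(d)$ runs (§3, Theorem 1). We prove matching upper and lower bounds across the whole range between sparse and capped proxies (§4, Theorem 2). We then show that a separation persists for the exponential law used in practice (Theorem 3). Table 1 summarizes the results.

| Mixing law | Swarm | Proxies obey the caps | Proxies may violate the caps |
|---|---|---|---|
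| Smooth | One-shot | $e^{\Theta(d)}$ | $d\cdot e^{\Theta(1/\varepsilon)}$ |
| Smooth | Adaptive | $e^{\Theta(d)}$ | $d\,\varepsilon^{-\Theta(1)}+e^{\Theta(1/\varepsilon)}$ |
| Exponential | One-shot | $d^{\Omega(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))}$ | $d\,\varepsilon^{-2-o(1)}$ |

**Table 1: Proxy runs needed for regret $\varepsilon$.** The caps are equal, the noise level, $\kappa$ and $L$ are fixed, $\varepsilon$ is small, and $d$ is large in terms of $\varepsilon$.

## 2 Background

A mix is a point $\pi$ of the simplex $\Delta$ over $d$ domains, and $\pi(A)=\sum_{k\in A}\pi_k$. Given a prior $p\in\Delta$ with positive entries and $\kappa\ge2$, the feasible target mixes are

$$\mathcal P_{\rm cap}=\{\pi\in\Delta:\pi_k\le\kappa p_k\text{ for all }k\}.$$

The *mixing law* $f:\Delta\to[0,1]$ gives the expected loss of each mix. A proxy run at $\pi$ returns $f(\pi)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $0<\sigma\le1$. A method, possibly randomized, performs $m$ runs and returns $\hat\pi\in\mathcal P_{\rm cap}$. Its *regret* is $\mathbb E f(\hat\pi)-\min_{\mathcal P_{\rm cap}}f$. It is *one-shot* if it chooses all proxy mixes before seeing any outcome. Throughout, $\varepsilon\in(0,1)$ and $C$ denotes absolute constants.

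**Smooth laws.** Write $\|h\|=\frac12\|h\|_1$. For $0<L\le1$, let $\mathcal F_L$ be the set of continuously differentiable laws with

$$|f(\pi')-f(\pi)-\langle\nabla f(\pi),\pi'-\pi\rangle|\le\tfrac L2\|\pi'-\pi\|^2\qquad\text{for all }\pi,\pi'\in\Delta. \tag{1}$$

For example, Eq. (1) holds for $f(\pi)=g(\sum_k\pi_kx_k)$ whenever the unknown domain features $x_k$ form a set of diameter at most one in a Hilbert space and $g$ has an $L$-Lipschitz gradient. Neither convexity nor low rank is assumed.

**Spread.** A mix has *spread* $s$ if all its weights are at most $1/s$. For integer $s$, these mixes form the convex hull of the uniform mixes $u_S$ on sets $S$ of $s$ domains. By *equal caps* we mean that $p$ is uniform and $q=d/\kappa$ is an integer. Then $\mathcal P_{\rm cap}$ is the set of mixes of spread $q$, while spread $1$ is no restriction.

## 3 Data Mixing as Attribution in Context

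Fix an integer $s\ge1$. Let $\varphi(k_1,\dots,k_s)=f\big((e_{k_1}+\dots+e_{k_s})/s\big)$ be the loss of the sparse mix that gives each listed domain weight $1/s$. Define

$$F_s(\pi)=\sum_{k_1,\dots,k_s}\pi_{k_1}\cdots\pi_{k_s}\,\varphi(k_1,\dots,k_s). \tag{2}$$

This is the Bernstein polynomial of $f$, and it is within $L/(2s)$ of every $f\in\mathcal F_L$ (Lemma 1). We call a tuple $c$ of $s-1$ domains a *context*. The vector $(\varphi(k,c))_{k\le d}$ is a linear domain attribution, since it records how good each domain is as the last ingredient of $c$. ContextMix selects the contexts whose attributions should be used.

Set

$$M=\lceil12s\kappa/\varepsilon\rceil,\qquad N=M^2,\qquad K=M^5\lceil\kappa^{s-1}\rceil,\qquad n=\lceil C\kappa^{2s}M^6\ln(2K)\rceil .$$

**Sampling the swarm.** Draw contexts $c_1,\dots,c_K$ with independent entries from $p$. A *profile* of domain $k$ is the vector $y\in\mathbb R^K$ of outcomes of fresh runs at $(k,c_1),\dots,(k,c_K)$. The first round collects two independent samples.

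1. The *calibration sample* has $n$ profiles of domains drawn independently from $p$.
2. The *validation sample* has $n$ independent records. For each, draw $k_1,\dots,k_s$ independently from $p$. Record the outcome $y_0$ of a run at $(k_1,\dots,k_s)$ and a profile $y^{(j)}$ of each $k_j$.

**Choosing the contexts.** For a set $I$ of $N$ context indices, let $z_I(y)=\frac1N\sum_{i\in I}y_i$ be the average attribution. Let $\tau_I$ be its $\lceil n/\kappa\rceil$-th smallest value in the calibration sample. Filling to their caps the domains with $z_I\le\tau_I$ is an empirical version of the greedy fill of LinMix. A *plan* $\mathcal I=(I_1,\dots,I_N)$ averages $N$ such fills, and so up-samples a domain with profile $y$ by

$$\omega_{\mathcal I}(y)=\frac\kappa N\,\#\{t:z_{I_t}(y)\le\tau_{I_t}\}\in[0,\kappa].$$

Choose the plan $\hat{\mathcal I}$ that minimizes the validation average of $y_0\prod_{j=1}^s\omega_{\mathcal I}(y^{(j)})$.

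**Constructing the target mix.** In the second round, measure $N$ profiles of every domain, restricted to the at most $N^2$ contexts in $\hat{\mathcal I}$. Let $\hat\nu_k$ be $p_k$ times the average of $\omega_{\hat{\mathcal I}}$ over the profiles of $k$. Return a point $\hat\pi\in\mathcal P_{\rm cap}$ nearest to $\hat\nu$ in $\ell_1$. The one-shot version measures these profiles in advance, in all $K$ contexts.

> **Theorem 1 (Global optimization from linearly many runs).** For every prior, every law $f:\Delta\to[0,1]$ and every $s$, ContextMix has regret at most
> $$\varepsilon+\max_{\mathcal P_{\rm cap}}(f-F_s)-\min_{\mathcal P_{\rm cap}}(f-F_s).$$
> For $f\in\mathcal F_L$ and $s=\lceil L/\varepsilon\rceil$, this is at most $2\varepsilon$. Each run uses at most $s$ domains, and the number of runs is at most
> $$dM^6+C\kappa^{3s}M^{13}\ \text{ in two rounds},\qquad d\kappa^sM^7+C\kappa^{3s}M^{13}\ \text{ in one shot}.$$
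> The computation takes time linear in the number of runs, plus a term $e^{O(M^5)}$ that is independent of $d$.

Proofs are given in Appendix B. The general bound needs no smoothness. Sparse proxies may be much worse than dense ones, as long as this penalty varies little across target mixes.

## 4 Theoretical Analysis

We now ask whether the proxies really have to be sparse. Under equal caps, let $m_{\rm one}(s,\varepsilon)$ be the fewest runs with which a one-shot method, using only proxies of spread $s$, has regret at most $\varepsilon$ on all of $\mathcal F_L$. Define $m_{\rm ad}(s,\varepsilon)$ likewise for fully adaptive methods. The governing quantity is

$$\rho_s=\binom ds\Big/\binom qs\ \in\ [\kappa^s,(e\kappa)^s].$$

It is the reciprocal of the probability that a random $s$-set lies inside a given $q$-set.

> **Theorem 2 (The number of proxy runs is exponential in their spread).** Let the caps be equal, let $q\ge3L/\varepsilon$, and let $s\in\{1,\dots,q\}$.
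>
> (i) With $s^*=\max\{s,\lceil2L/\varepsilon\rceil\}$, running proxies at uniformly random mixes $u_S$, $|S|=s^*$, gives
> $$m_{\rm one}(s,\varepsilon)\le C\,\frac{q\ln\kappa}{\varepsilon^2}\,\rho_{s^*}.$$
>
> For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that the following hold whenever $\varepsilon\le cL$.
>
> (ii) Even if the law is known to be convex,
> $$m_{\rm one}(s,\varepsilon)\ge c\,\frac{\sigma^2q}{\varepsilon^2}\,\max\{\rho_s^{1-\delta},\ \kappa^{cL/\varepsilon}\}.$$
>
> (iii) Even if the runs are noiseless,
> $$m_{\rm ad}(s,\varepsilon)+1\ge c\,\max\{\rho_s^{1-\delta},\ \kappa^{cL/\varepsilon}\}.$$

At constant noise, parts (i) and (ii) give $m_{\rm one}=q\,\varepsilon^{-2}\kappa^{\Theta(s+L/\varepsilon)}$ up to constant factors. The number of domains per proxy should therefore be of order $L/\varepsilon$, whatever the value of $d$. At $s=q$, the quantity $\rho_q=\binom dq$ counts all vertices of $\mathcal P_{\rm cap}$. For small $\varepsilon$, no method that obeys the caps improves on the exponent of exhaustive search by more than a factor $1-\delta$.

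The design in part (i) is vertex sampling with relaxed caps. Dirichlet sampling also works, provided that draws violating the caps are kept.

> **Proposition 1 (Dirichlet sampling without rejection).** Let the caps be equal and $q\ge3L/\varepsilon$. Put $\gamma=4L/\varepsilon$ and $J=\lceil(\gamma+1)\ln(24/\varepsilon)\rceil$. A one-shot swarm of $C\kappa^Jq\,\varepsilon^{-2}\ln\kappa$ independent draws from $\mathrm{Dirichlet}(\gamma p)$ suffices for regret $\varepsilon$ on $\mathcal F_L$.

The hard instances in Theorem 2 are piecewise defined, whereas practitioners fit analytic laws. For a fixed $B\ge1$, let $\mathcal E_B$ consist of the laws

$$f(\pi)=\int e^{-\langle\theta,\pi\rangle}\,d\mu(\theta),\qquad\mu\text{ a probability measure on }[0,B]^d .$$

After normalization, this is the exponential law of Ye et al. (2025), aggregated over any number of latent tasks. Only the aggregate loss is observed.

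> **Theorem 3 (The exponential mixing law).** On $\mathcal E_B$ the following hold.
>
> (i) For every prior, a polynomial-time one-shot method has regret at most $\varepsilon$ with $d\,\varepsilon^{-2-o(1)}$ runs. The $o(1)$ term tends to zero with $\varepsilon$ and depends only on $\varepsilon,\kappa,B$. Each run uses $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ domains.
>
> (ii) Under equal caps and for $\varepsilon\le1/12$, every method with regret at most $\varepsilon$ needs more than $\sigma^2q/(144\varepsilon^2)$ runs.
>
> (iii) Under equal caps, let $r\ge1$ be an integer with $\varepsilon<(8r)^{-2r}/32$. Every one-shot method with spread $s$ and regret at most $\varepsilon$ needs more than $\sigma^2s^r$ runs.

In part (iii) one can take $r=(\frac12-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, and capped proxies have $s=q$. The instances in part (ii) lie in $\mathcal F_L$ when $\varepsilon\le L/12$. Together with Theorem 2(iii), they show that both terms of the two-round bound in Theorem 1 are needed.

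## 5 Conclusion

Data mixing under an arbitrary smooth law takes a number of proxy runs linear in the number of domains, and linear attributions are enough to carry it out. The attributions must be measured in several sparse contexts. Under a linear law, capping the proxies costs a polynomial factor in estimation error (Baniecki et al., 2026). Under a smooth law it costs an exponential factor in runs, which no choice of regression model recovers. Appendix C states the limitations of these results.

## References

- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- E. Balkanski, Y. Singer. The sample complexity of optimizing a convex function. *COLT*, 2017.
- H. Baniecki, P. Biecek, M. Pawelczyk. LinMix: Data mixing as linear domain attribution. arXiv:2610.37390, 2026.
- P. L. Butzer. Linear combinations of Bernstein polynomials. *Canadian J. Math.*, 1953.
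- M. F. Chen et al. Olmix: A framework for data mixing throughout LM development. arXiv:2602.12237, 2026.
- C. Daskalakis, N. Golowich, N. Haghtalab, A. Shetty. Smooth Nash equilibria: Algorithms and complexity. arXiv:2309.12226, 2023.
- E. de Klerk, D. den Hertog, G. Elabwabi. On the complexity of optimization over the standard simplex. *European J. Oper. Res.*, 2008.
- R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *JACM*, 2006.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. *ICLR*, 2025.
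- Y. Mao, H. Du. Data mixing as mixture experiment. arXiv:2608.23922, 2026.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: Go greedy. *SODA*, 2008.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 1994.
- J. Ye et al. Data mixing laws: Optimizing data mixtures by predicting language modeling performance. *ICLR*, 2025.
- L. Zhang, J. Wang, B. Li. Pick the mixture, not the samples: Combinatorial data selection for LLMs. arXiv:2610.14028, 2026.
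- K. Zhou, L. Alazraki, K. Cao, M. Rei. Repetition mismatch: Why data mixture experiments don't scale and how to fix them. arXiv:2606.07597, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Related Work

**Design of proxy swarms.** Baniecki et al. (2026) and Mao and Du (2026) apply classical optimal design to data mixing, which controls estimation or prediction variance within a specified regression model. Zhang et al. (2026) bound the gap of a mixture-based selection rule in terms of a pairwise approximation of the utility, given an accurate predictor. Chen et al. (2026) find empirically that sparse swarms are better for topic domains and worse for source domains. To our knowledge, no earlier work gives regret bounds for all smooth laws on the capped simplex, or identifies the dependence on the spread of the proxies.

**Sparse approximation.** Replacing a mix by a small sample from it is Maurey's argument (Pisier, 1981). De Klerk et al. (2008) use the resulting Bernstein polynomials to optimize smooth functions over the whole simplex on a grid of $d^{O(1/\varepsilon)}$ points. The extrapolation in Theorem 3(i) goes back to Butzer (1953).

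**Dense optimization and smooth distributions.** Guessing a small sample from an unknown optimum is the basis of approximation schemes for dense constraint problems (Arora et al., 1999). Lemma 3 adapts the hybrid arguments of Goldreich et al. (1998) and Mathieu and Schudy (2008). Its rejection step is the coupling of Haghtalab et al. (2021). Daskalakis et al. (2023) use this coupling to find weak equilibria against capped deviations with a constant number of payoff queries, estimating greedy fills from samples. We combine these ideas to minimize a general noisy function globally, with an output that satisfies the caps.

**Lower bounds.** Hiding the informative part of a function in a small random region is classical (Nemirovski and Yudin, 1983). Balkanski and Singer (2017) show that convex optimization from samples can be exponentially hard. Lemma 5 is the information inequality of Russo and Zou (2016). Our constructions yield the exponent $\rho_s$ and its product with the number of domains.

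## B Proofs

We use one standard fact repeatedly. If $X_1,\dots,X_J$ are centered and sub-Gaussian with variance proxy $v$, then $\mathbb E\max_j|X_j|\le\sqrt{2v\ln(2J)}$. The outcome of a run at a random mix has variance proxy at most $\frac14+\sigma^2\le\frac54$.

### B.1 Sparse mixes predict dense mixes

Let $X_0,\dots,X_T$ be a martingale in $\Delta$ with $X_0$ fixed, and let $f\in\mathcal F_L$. Apply Eq. (1) to each step. The linear terms have mean zero, so

$$|\mathbb Ef(X_T)-f(X_0)|\le\frac L2\sum_{j=1}^T\mathbb E\|X_j-X_{j-1}\|^2. \tag{3}$$

> **Lemma 1 (Sampling domains).** Let $f\in\mathcal F_L$. Then $|F_s-f|\le L/(2s)$ on $\Delta$. If $S$ is a uniformly random $s$-subset of a set $A$, then $|\mathbb Ef(u_S)-f(u_A)|\le L/(2s)$.

*Proof.* Reveal the $s$ sampled domains $k_1,\dots,k_s$ one at a time, and let $X_j$ be the conditional mean of the sparse mix. With replacement, the increment is $(e_{k_j}-\pi)/s$. Without replacement, coordinate $k_j$ rises to $1/s$ and no other coordinate rises. In both cases each increment has norm at most $1/s$, and Eq. (3) applies. ∎

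> **Lemma 2 (Vertices are nearly optimal).** Under equal caps, every $f\in\mathcal F_L$ satisfies $\min_{|A|=q}f(u_A)\le\min_{\mathcal P_{\rm cap}}f+L/(4q)$.

*Proof.* We apply dependent rounding (Gandhi et al., 2006) to a minimizer. A point that is not a vertex has two coordinates in $(0,1/q)$. Move mass between them until one reaches $0$ or $1/q$, choosing the direction at random so that the step has mean zero. This martingale reaches a vertex within $d$ steps. Each increment $h$ satisfies $\|h\|^2=\|h\|_2^2/2$. By orthogonality of increments, $\sum\mathbb E\|h\|_2^2\le\|u_A\|_2^2=1/q$. Now use Eq. (3). ∎

### B.2 Analysis of ContextMix

Write $F=F_s$ and $\varepsilon_0=s\kappa/M\le\varepsilon/12$. Let $\pi^*$ minimize $F$ on $\mathcal P_{\rm cap}$. For $\pi\in\Delta$, we have $\nabla F(\pi)=s\beta(\pi)$, where $\beta_k(\pi)=\mathbb E\,\varphi(k,c)$ and the entries of $c$ are drawn independently from $\pi$. Because $\varphi\in[0,1]$, for all $\pi,\pi+h\in\Delta$,

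$$|F(\pi+h)-F(\pi)|\le s\|h\|,\qquad F(\pi+h)\le F(\pi)+s\langle\beta(\pi),h\rangle+s^2\|h\|^2. \tag{4}$$

For the second bound, note that the second derivative along $h$ is $s(s-1)\sum_{k,l}h_kh_l\psi_{kl}$ with $\psi_{kl}\in[0,1]$. Since $h$ sums to zero, we may subtract $\frac12$ from every $\psi_{kl}$, which bounds the sum by $2\|h\|^2$.

Given the contexts, let $G_I$ be the distribution function of $z_I$ for a profile of a domain $k\sim p$. It is continuous because $\sigma>0$. Define the exact threshold $\tau_I^*$ by $G_I(\tau_I^*)=1/\kappa$, and set

$$v_I(k)=\kappa p_k\Pr[z_I\le\tau_I^*\mid k],\qquad\pi_{\mathcal I}=\frac1N\sum_{t=1}^Nv_{I_t}.$$

Both vectors lie in $\mathcal P_{\rm cap}$, and $v_I$ depends only on the contexts indexed by $I$.

> **Lemma 3 (Some average of greedy fills is globally near-optimal).** Over the draw of the contexts, $\mathbb E\min_{\mathcal I}F(\pi_{\mathcal I})\le F(\pi^*)+4\varepsilon_0$.

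*Proof.* *A hybrid sequence.* Extend the contexts to an infinite independent sequence, and put $\pi^0=\pi^*$. At step $t$, scan the contexts not yet examined. Accept $c=(k_1,\dots,k_{s-1})$ with probability $\prod_j\pi^{t-1}_{k_j}/(\kappa p_{k_j})\le1$, and let $I_t$ index the first $N$ accepted contexts. Set

$$\pi^t=\pi^{t-1}+\frac{v_{I_t}-\pi^*}N=\frac{v_{I_1}+\dots+v_{I_t}+(N-t)\pi^*}N\in\mathcal P_{\rm cap}.$$

Each context is accepted with probability exactly $\kappa^{-(s-1)}$. Given the earlier steps, the accepted contexts have independent entries drawn from $\pi^{t-1}$.

*One step.* Fix $I_t$ and write $z=z_{I_t}$, $\tau^*=\tau^*_{I_t}$ and $\beta=\beta(\pi^{t-1})$. For $k\sim p$ and a profile of $k$, let $U=\kappa\mathbf 1[z\le\tau^*]-\pi^*_k/p_k$. Then $\mathbb EU=0$, $|U|\le\kappa$, and $U\cdot(z-\tau^*)\le0$ pointwise. Hence $\mathbb E[Uz]\le0$, and

$$\langle\beta,v_{I_t}-\pi^*\rangle=\mathbb E[U\beta_k]\le\mathbb E[U(\beta_k-z)]\le\kappa\,\mathbb E|z-\beta_k|.$$

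Now average over the accepted contexts too. For each $k$, the score $z$ is an average of $N$ independent variables with mean $\beta_k$ and variance at most $5/4$. The right side therefore averages to at most $2\kappa/M$.

*All steps.* Summing Eq. (4) over the $N$ steps gives

$$\mathbb EF(\pi^N)-F(\pi^*)\le\frac{2s\kappa}M+\frac{s^2}N\le3\varepsilon_0 .$$

The endpoint $\pi^N$ equals $\pi_{\mathcal I}$ for $\mathcal I=(I_1,\dots,I_N)$. We scan $N^2\kappa^{s-1}$ contexts in expectation, so by Markov's inequality we need more than $K$ with probability at most $1/M\le\varepsilon_0$. The excess $F-F(\pi^*)$ lies in $[0,1]$ on $\mathcal P_{\rm cap}$, which completes the proof. ∎

*Proof of Theorem 1.* *Calibration.* Let $\zeta=\kappa\max_I|G_I(\tau_I)-1/\kappa|$. The empirical distribution function of $n$ samples deviates uniformly by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). A union bound over at most $K^N$ sets gives

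$$\mathbb E\zeta\le\kappa\Big(\frac1n+C\sqrt{\frac{N\ln(2K)}n}\Big)\le\frac\kappa M .$$

Thus $\mathbb E[s\zeta]\le\varepsilon_0$. Given the contexts and thresholds, let $\nu_{\mathcal I}(k)=p_k\,\mathbb E[\omega_{\mathcal I}(y)\mid k]$. Moving a threshold moves all coordinates in the same direction, so $\|\nu_{\mathcal I}-\pi_{\mathcal I}\|_1\le\zeta$. Expanding Eq. (2) shows that, if $s\zeta\le1$,

$$|F(\nu_{\mathcal I})-F(\pi_{\mathcal I})|\le(1+\zeta)^s-1\le2s\zeta .$$

*Validation.* The statistic $y_0\prod_j\omega_{\mathcal I}(y^{(j)})$ has mean $F(\nu_{\mathcal I})$ and variance proxy at most $\frac54\kappa^{2s}$. Let $\xi$ be the largest error of its validation average over the at most $K^{N^2}$ plans. Our choice of $n$ gives $\mathbb E\xi\le1/M\le\varepsilon_0$. Moreover,

$$F(\pi_{\hat{\mathcal I}})\le\min_{\mathcal I}F(\pi_{\mathcal I})+4s\zeta+2\xi .$$

This follows from the previous display when $s\zeta\le1$, and it is trivial otherwise.

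*Second round.* The final profiles are independent of the chosen plan, so $\mathbb E\|\hat\nu-\nu_{\hat{\mathcal I}}\|_1\le\kappa/(2M)$. Since $\hat\pi$ is a nearest feasible point, $\|\hat\pi-\pi_{\hat{\mathcal I}}\|\le\|\hat\nu-\pi_{\hat{\mathcal I}}\|_1$. By Eq. (4), replacing $\pi_{\hat{\mathcal I}}$ with $\hat\pi$ costs at most $2\varepsilon_0$ in expectation. With Lemma 3,

$$\mathbb EF(\hat\pi)-F(\pi^*)\le(4+4+2+2)\,\varepsilon_0\le\varepsilon .$$

Passing from $F$ to $f$ adds at most the oscillation of $f-F$ on $\mathcal P_{\rm cap}$. On $\mathcal F_L$, Lemma 1 bounds this by $L/s$.

*Cost.* The first round has $nK+n(1+sK)\le C\kappa^{3s}M^{13}$ runs. The second has at most $dN^3=dM^6$ runs, or $dKN\le d\kappa^sM^7$ in the one-shot version. Enumerating the plans takes time $e^{O(M^5)}$. Since $0\le\hat\nu\le\kappa p$, a nearest feasible point is found in time $O(d)$ by removing excess mass or adding missing mass within the caps. ∎

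### B.3 Vertex and Dirichlet sampling

> **Lemma 4 (Selection from sub-swarms).** Let the caps be equal, $q\ge3L/\varepsilon$ and $f\in\mathcal F_L$, and draw proxy mixes $\pi$ i.i.d. Suppose that for each $q$-set $A$ there is an event $E_A$, determined by the draw, with $\Pr[E_A]=1/\rho$ and $|\mathbb E[f(\pi)\mid E_A]-f(u_A)|\le\varepsilon/4$. Then $C\rho\,q\,\varepsilon^{-2}\ln\kappa$ one-shot runs suffice for regret $\varepsilon$.

*Proof.* There are $V=\binom dq\le(e\kappa)^q$ vertices. Put $n_0=\lceil C\varepsilon^{-2}\ln(2V)\rceil$ and perform $\lceil2\rho n_0\rceil$ runs. Estimate $f(u_A)$ by the mean outcome of the first $n_0$ runs that satisfy $E_A$, and return the vertex with the smallest estimate.

By the Chernoff bound, some vertex lacks $n_0$ such runs with probability at most $Ve^{-n_0/4}\le\varepsilon/6$. In that case, return any vertex. For the analysis, extend the swarm to an infinite sequence, so that each estimate is an i.i.d. average. The largest deviation of an estimate from its mean has expectation at most $\varepsilon/8$. By Lemma 2, the regret is at most $\varepsilon/12+2(\varepsilon/4+\varepsilon/8)+\varepsilon/6=\varepsilon$. ∎

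*Proof of Theorem 2(i).* Apply Lemma 4 with $E_A=\{S\subseteq A\}$ and $\rho=\rho_{s^*}$. Given $E_A$, the set $S$ is uniform in $A$. Lemma 1 bounds the bias by $L/(2s^*)\le\varepsilon/4$. ∎

*Proof of Proposition 1.* Generate each Dirichlet mix by stick-breaking (Sethuraman, 1994), as $\sum_{j\ge1}w_je_{k_j}$. The labels $k_j$ are i.i.d. from $p$ and independent of the weights, which satisfy

$$\mathbb E\sum_jw_j^2=\frac1{\gamma+1},\qquad\mathbb E\sum_{j>J}w_j=\Big(\frac\gamma{\gamma+1}\Big)^J\le\frac\varepsilon{24}.$$

Let $E_A=\{k_1,\dots,k_J\in A\}$, which has probability $\kappa^{-J}$. Given $E_A$, redraw the remaining labels uniformly from $A$. This moves the mix by at most $\sum_{j>J}w_j$ in norm.

Eq. (1) gives $|\langle\nabla f(\pi),e_k-\pi\rangle|\le3/2$ for all $k$, so $f$ is $3$-Lipschitz. The redraw thus changes the mean loss by at most $\varepsilon/8$. After it, all labels are uniform in $A$. Condition on the weights, reveal the labels one at a time, and pass to the limit in Eq. (3). The mean loss is then within $L/(2(\gamma+1))\le\varepsilon/8$ of $f(u_A)$, and Lemma 4 applies. ∎

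### B.4 Lower bounds for smooth laws

The caps are equal in this section. We hide a linear attribution problem behind a gate that few proxy mixes open.

Split a set $D$ of $2q_1$ domains into pairs. A *random sign vector* $w$ vanishes outside $D$ and equals $(1,-1)$ or $(-1,1)$ on each pair, independently and uniformly.

> **Lemma 5 (Information needed to align with the signs).** Suppose that a method's transcript, including its output $\hat\pi\in\mathcal P_{\rm cap}$, has law $P_w$ given $w$. For any fixed law $P_0$ of transcripts,
> $$q\,\mathbb E\langle w,\hat\pi\rangle\le2\,\mathbb E_w\mathrm{KL}(P_w\|P_0)+q_1/4 .$$

*Proof.* If the transcript is drawn from $P_0$ independently of $w$, then $q\langle w,\hat\pi\rangle$ is conditionally a Rademacher sum with $q_1$ coefficients in $[-1,1]$. So $\ln\mathbb E\exp(\frac q2\langle w,\hat\pi\rangle)\le q_1/8$. Apply the change-of-measure inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$ to the two joint laws. ∎

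Given $\delta$, fix $a\in(0,1/32]$ with $8a\,(1+2\log_2(e/8a))\le\delta$. Set

$$q_1=\lceil aq\rceil,\qquad q_0=q-q_1,\qquad\lambda=L/32,\qquad\eta=4\varepsilon/(\lambda a).$$

For $\varepsilon\le cL$ with $c$ small enough, $\eta\le a^2$. Also $q\ge3/c\ge1/a$, so $q_1\le2aq$.

A *gate* consists of a set $A$ of $q_0$ domains, a disjoint set $D$ of $2q_1$ domains, and a matrix $\Lambda$. Each column of $\Lambda$ is zero or a standard basis vector, and the columns indexed by $D$ are zero. Put

$$g(\pi)=\|\Lambda(\pi-\mathbf 1_A/q)\|_2^2,$$

and say that $\pi$ *opens* the gate if $g(\pi)<4\eta$. If $h$ sums to zero, splitting it into positive and negative parts gives $\|\Lambda h\|_2^2\le2\|h\|^2$. Similarly $g\le2$. The derivatives of $g$ along $h$ therefore satisfy

$$(g')^2\le8g\|h\|^2,\qquad0\le g''\le4\|h\|^2. \tag{5}$$

> **Lemma 6 (Gates that rarely open).** There is a random gate that every fixed mix of spread $s$ opens with probability at most
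> $$\alpha=\min\{2\rho_s^{-(1-\delta)},\ \kappa^{-c'L/\varepsilon}\},$$
> where $c'>0$ depends only on $\delta$.

*Proof.* We construct one gate for each term.

*The spread gate.* Let $A$ be a uniformly random $q_0$-set and $\Lambda\pi=\pi(A)$. Let $D$ be any $2q_1$ domains outside $A$, which exist since $d\ge2q$. Opening requires $\pi(A)>q_0/q-2\sqrt\eta\ge1-4a$. Enlarge $A$ to a uniformly random $q$-set $A'$.

The convex function $\Phi(x)=(x-1+8a)_+/(4a)$ is at least $1$ for $x\ge1-4a$. On $[0,1]$ it is at most $2\cdot\mathbf 1[x>1-8a]$. Since $\pi$ is a convex combination of mixes $u_S$ with $|S|=s$, symmetry gives

$$\Pr[\pi\text{ opens}]\le\mathbb E\Phi(\pi(A'))\le\mathbb E\Phi(u_S(A'))\le2\Pr[|S\setminus A'|\le r]\le2\binom sr\Big/\rho_{s-r},$$

where $r=\lfloor8as\rfloor$ and $\rho_0=1$. Using $q-i\ge(q/s)(s-i)$,

$$\frac{\rho_s}{\rho_{s-r}}=\prod_{i=s-r}^{s-1}\frac{d-i}{q-i}\le\frac{(\kappa s)^r}{r!}.$$

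The function $x\mapsto(e^2\kappa s^2/x^2)^x$ increases from $1$ on $(0,s]$. Since $\kappa\ge2$,

$$\binom sr\frac{(\kappa s)^r}{r!}\le\Big(\frac{e^2\kappa}{(8a)^2}\Big)^{8as}\le\kappa^{\delta s}\le\rho_s^\delta .$$

This proves the first bound.

*The curvature gate.* Arrange $\kappa_0q$ domains in an array with $\kappa_0=\lfloor\kappa\rfloor$ rows and $q$ columns. Let $D$ be the first two rows of the last $q_1$ columns. Put $b=\lfloor1/(512\eta)\rfloor$, so that $1\le b\le q_0$. Split the first $q_0$ columns into $b$ groups of at least $q/(4b)$ columns each.

A *block* is one row of one group, and $\Lambda\pi$ lists the masses of all blocks. Form $A$ by choosing one block in each group, independently and uniformly.

If two choices $A,\tilde A$ differ in $j$ groups, then $\|\Lambda(\mathbf 1_A-\mathbf 1_{\tilde A})/q\|_2^2\ge j/(8b^2)$. If the same $\pi$ opens both, this squared distance is below $16\eta$, so $j<128\eta b^2\le b/4$. All choices opened by $\pi$ thus agree with one fixed choice in at least $3b/4$ groups. By the Chernoff bound, they have total probability at most

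$$\exp\!\big(-b\,\mathrm{KL}(\tfrac34\|\tfrac1{\kappa_0})\big)\le\kappa_0^{-b/6}\le\kappa^{-b/12}.$$

Here the Bernoulli divergence is at least $\frac16\ln\kappa_0$. For $\kappa_0=2$ it exceeds $0.13$, and for $\kappa_0\ge3$ it is at least $\frac34\ln\kappa_0-0.57$. Finally, $b\ge1/(1024\eta)$, which is a constant multiple of $aL/\varepsilon$. ∎

*Proof of Theorem 2(ii).* *The laws.* Let $H(x)$ equal $0$ for $x\le-\eta$, $(x+\eta)^2/(4\eta)$ for $|x|\le\eta$, and $x$ for $x\ge\eta$. Draw a gate from Lemma 6 and a random sign vector $w$ on $D$. Define

$$\ell_w(\pi)=\eta\,(2-\langle w,\pi\rangle)\in[\eta,3\eta],\qquad f_w=\lambda\big(g+H(\ell_w-g)\big).$$

The map $(x,y)\mapsto x+H(y-x)$ is convex and nondecreasing in each argument. It lies between $\max(x,y)$ and $\max(x,y)+\eta/4$. Hence $f_w$ is convex and takes values in $[0,1]$.

Along a direction $h$, the function $f_w/\lambda$ has a Lipschitz derivative, and almost everywhere its second derivative is $(1-H')g''+H''(\ell_w'-g')^2$. The factor $H''$ is at most $1/(2\eta)$ and vanishes where $g>4\eta$. By Eq. (5), the second derivative is at most

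$$\Big(4+\frac{(2\eta+\sqrt{32\eta})^2}{2\eta}\Big)\|h\|^2\le32\|h\|^2 .$$

So $f_w\in\mathcal F_L$.

*Regret.* Let $W=\{k:w_k=1\}$. At the feasible mix $u_{A\cup W}$ we have $g=0$ and $f_w=\lambda\eta(2-q_1/q)$. Since $f_w\ge\lambda\ell_w$ everywhere, the regret is at least $\lambda\eta\,(q_1/q-\mathbb E\langle w,\hat\pi\rangle)$.

*Information.* Let $f_0$ be the same law with $w=0$. Then $|f_w-f_0|\le\lambda\eta$, and the two laws agree unless the gate opens. A one-shot design is independent of the gate. So the divergence between the transcripts under $f_w$ and $f_0$, averaged over the gate and $w$, is at most $m\alpha\lambda^2\eta^2/(2\sigma^2)$.

If this is at most $q_1/8$, then Lemma 5, applied given the gate, yields $\mathbb E\langle w,\hat\pi\rangle\le q_1/(2q)$. The average regret is then at least $\lambda\eta a/2=2\varepsilon$. Regret $\varepsilon$ therefore requires

$$m>\frac{\sigma^2q_1}{4\alpha\lambda^2\eta^2}\ge\frac{a^3}{64}\cdot\frac{\sigma^2q}{\alpha\,\varepsilon^2}.\qquad∎$$

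*Proof of Theorem 2(iii).* Let $\Psi(x)=x-x^2/(8\eta)$ on $[0,4\eta]$ and $\Psi(x)=2\eta$ beyond, and take $f=\lambda\Psi(g)$. By Eq. (5), the second derivative of $\Psi(g)$ along $h$ lies in $[-8\|h\|^2,4\|h\|^2]$, so $f\in\mathcal F_L$. Its minimum over $\mathcal P_{\rm cap}$ is $0$, and it equals $2\lambda\eta$ wherever the gate is closed.

Run the method on the constant law $2\lambda\eta$. Its $m$ proxy mixes and its output all have spread $s$ and are independent of the gate. With probability at least $1-(m+1)\alpha$, none of them opens it. On that event the method behaves identically on $f$ and incurs excess loss $2\lambda\eta\ge8\varepsilon$. Regret $\varepsilon$ therefore requires $m+1>1/(2\alpha)$. ∎

**Remark 1 (A good fit does not certify the mix).** Take the spread gate with $s=q$. With high probability, a subexponential one-shot swarm sees only the law $\lambda(\pi(A)-q_0/q)^2$, whose argument $\pi(A)$ fluctuates by $O(q^{-1/2})$. A linear model then has typical residuals of order $1/q$. Yet the swarm carries almost no information about $w$, which determines the optimum.

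### B.5 The exponential mixing law

*Proof of Theorem 3(i).* Let $r$ be the smallest positive integer with $4(2e)^rB^{r+1}/r!\le\varepsilon/2$. Then $r=(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

*Extrapolation.* Let $P(\pi)=\int\sum_{j\le r}(-\langle\theta,\pi\rangle)^j/j!\,d\mu(\theta)$. On $\Delta$,

$$|f-P|\le\frac{B^{r+1}}{(r+1)!},\qquad\|\nabla f-\nabla P\|_\infty\le\frac{B^{r+1}}{r!}.$$

Let $P_s$ be the Bernstein polynomial of $P$. For i.i.d. variables $X_i$ and $j\ge1$, expand $\mathbb E(\frac1s\sum_{i\le s}X_i)^j$ according to which indices coincide. A pattern with $i$ distinct indices has coefficient $s(s-1)\cdots(s-i+1)/s^j$. This is a polynomial in $1/s$ of degree less than $j$, with constant term $\mathbf 1[i=j]$.

Hence $P_s(\pi)$ is a polynomial in $1/s$ of degree less than $r$, with constant term $P(\pi)$. Lagrange interpolation at $s=1,\dots,r$ gives

$$P=\sum_{s=1}^rb_sP_s\ \text{ on }\Delta,\qquad b_s=\frac{(-1)^{r-s}s^r}{s!\,(r-s)!},\qquad\sum_s|b_s|\le(2e)^r .$$

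Put $G=\sum_sb_s\nabla F_s$. The entries of $\nabla F_s-\nabla P_s$ are at most $s\sup_\Delta|f-P|$ in absolute value. So for $\pi,\pi'\in\Delta$,

$$|\langle G(\pi)-\nabla f(\pi),\pi-\pi'\rangle|\le4(2e)^rB^{r+1}/r!\le\varepsilon/2. \tag{6}$$

*The swarm.* Let $T=\lceil4r^2(2e\kappa)^{2r}/\varepsilon^2\rceil$. For each $t\le T$, draw $k_{t,1},\dots,k_{t,r-1}$ independently from $p$. For each $s\le r$, run all $d$ domains in the context $(k_{t,1},\dots,k_{t,s-1})$ and collect the outcomes in $y_{t,s}\in\mathbb R^d$. This takes $Trd=d\,\varepsilon^{-2-o(1)}$ one-shot runs. For any fixed $\pi\in\mathcal P_{\rm cap}$,

$$\hat G_t(\pi)=\sum_{s=1}^rb_s\,s\,\Big(\prod_{j<s}\frac{\pi_{k_{t,j}}}{p_{k_{t,j}}}\Big)\,y_{t,s}$$

is an unbiased estimate of $G(\pi)$. By Minkowski's inequality, each coordinate has root mean square at most $\Gamma=\sqrt2\,r(2e)^r\kappa^{r-1}$.

*Optimization.* We run projected gradient descent (Zinkevich, 2003) on $\mathcal P_{\rm cap}$ in the norm $\|x\|_p^2=\sum_kx_k^2/p_k$. Start at $\pi^1=p$. At step $t$, subtract $\eta\,p_k\hat G_t(\pi^t)_k$ from each coordinate and project, with step size $\eta=\sqrt{\kappa/T}/\Gamma$.

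Let $\pi^*$ minimize $f$ on $\mathcal P_{\rm cap}$, so $\|p-\pi^*\|_p^2\le\kappa$. The iterate $\pi^t$ is independent of batch $t$. Telescoping $\|\pi^t-\pi^*\|_p^2$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\langle G(\pi^t),\pi^t-\pi^*\rangle\le\frac\kappa{2\eta T}+\frac{\eta\Gamma^2}2=\Gamma\sqrt{\kappa/T}\le\varepsilon/2 .$$

Since $f$ is convex, Eq. (6) shows that the average iterate has regret at most $\varepsilon$. ∎

*Proof of Theorem 3(ii).* Let $w$ be a random sign vector with $q_1=q$ pairs, and put $\eta=6\varepsilon\le1/2$. The law $f_w(\pi)=\exp(-\eta(1+\langle w,\pi\rangle))$ lies in $\mathcal E_B$. Its curvature is at most $4\eta^2$, so it also lies in $\mathcal F_L$ if $\varepsilon\le L/12$.

The regret is at least $\eta(1-\mathbb E\langle w,\hat\pi\rangle)/e$. Since $|f_w-f_0|\le\eta$, the chain rule bounds the divergence of any adaptive transcript by $m\eta^2/(2\sigma^2)$. If $m\le\sigma^2q/(144\varepsilon^2)$, this is at most $q/8$. Lemma 5 then gives regret at least $\eta/(2e)>\varepsilon$. ∎

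*Proof of Theorem 3(iii).* *Two laws.* Let $A$ be a uniformly random $q$-set. The quantity $t=\pi(A)$ ranges over $[0,1]$ on $\mathcal P_{\rm cap}$. Put $t_0=1/\kappa\le1/2$ and

$$\chi(t)=\Big(\frac{e^{-t/r}+e^{-t_0/r}}2\Big)^r,\qquad\psi(t)=\Big(\frac{e^{-t/r}-e^{-t_0/r}}2\Big)^r,$$

$$\phi_\pm(t)=\lambda\,(\chi(t)\pm\psi(t))+(1-\lambda)\,e^{t-1}.$$

Choose $\lambda\in(0,1)$ with $\lambda\chi'(3/4)+(1-\lambda)e^{-1/4}=0$. Since $-1/2\le\chi'<0$, we have $\lambda\ge1/2$.

By the binomial theorem, each of $\chi\pm\psi$ is a convex combination of the functions $e^{-(jt+(r-j)t_0)/r}$, $0\le j\le r$. These and $e^{t-1}$ have the form $e^{-\langle\theta,\pi\rangle}$ with $\theta\in[0,1]^d$. So $f_\pm(\pi)=\phi_\pm(\pi(A))$ lie in $\mathcal E_B$, and $0\le\phi_\pm''\le1$.

*Their optima differ.* The slopes $\phi_\pm'(3/4)=\pm\lambda\psi'(3/4)$ have opposite signs. Since $3/4-t_0\ge1/4$, their magnitude is at least

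$$\tfrac14e^{-3/4}(8r)^{-(r-1)}\ge v:=\tfrac12(8r)^{-r}.$$

A step of length $v$ downhill from $3/4$ lowers the loss by at least $v^2/2$. By convexity, an output on the uphill side of $3/4$ has excess loss at least $v^2/2$.

*The swarm cannot tell them apart.* We have $|\psi(t)|\le(|t-t_0|/(2r))^r$. For $|S|=s$, Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[|u_S(A)-t_0|>x]\le2e^{-2sx^2}$. Integrating and using convexity, every fixed $\pi$ of spread $s$ satisfies

$$\mathbb E|\pi(A)-t_0|^{2r}\le\frac{2\,r!}{(2s)^r},\qquad\text{so}\qquad\mathbb E\,\psi(\pi(A))^2\le\frac2{(8rs)^r}.$$

A one-shot design is independent of $A$. The divergence between the joint laws of $A$ and the transcript under $f_+$ and $f_-$ is thus at most $4m/(\sigma^2(8rs)^r)$. For $m\le\sigma^2s^r$, this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

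With a uniformly random sign, the output therefore lands on the uphill side with probability at least $1/4$. The average regret is at least $v^2/8=(8r)^{-2r}/32>\varepsilon$. ∎

## C Limitations

We ran no experiments. The bounds are worst-case statements, so they do not contradict the empirical gains of LinMix. The constants in Theorem 1 are far too large for current swarms. We do not determine the constant multiplying $L/\varepsilon$ in the exponent, or the optimal power of $1/\varepsilon$ multiplying $d$ in two rounds. The lower bounds assume equal caps.

The upper bounds need sparse proxies to be informative about dense mixes. Smoothness guarantees this, but power laws that are singular at zero weight violate Eq. (1). Theorem 1 then applies only through its oscillation term.

We also assume that proxies and target share one mixing law. Sparse proxies can avoid repeating data because their budgets are small. In the 288-domain setup of Baniecki et al. (2026), four domains of average size would supply a 2B-token proxy, while caps of average size force about 51. Very small domains would still be repeated, and our model does not cover differences in repetition between the two scales (Zhou et al., 2026).
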